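\documentclass[prl,amsmath,amssymb,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\intercal}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title{Thermodynamic Matrix Exponentials in Subquadratic Integration Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network of noisy coupled oscillators can exponentiate a $d\times d$ matrix of condition number $\kappa$, with Frobenius error $\E$, in integration time $O(d^2\kappa\E^{-2})$. Here we show that the same kind of device, with $3d$ cells, is asymptotically faster if it can be reprogrammed between runs. For $\|A\|\le1$, $A+A^\T\succeq0$, $\tau\ge1$ and $2^{-d}\le\E/\sqrt d\le1$, we obtain $e^{-A\tau}$ in integration time $O(d^{5/4}\sqrt{\tau/\E})$. For large $d$ and small $\E/\sqrt d$, this is optimal among algorithms that use $O(d)$ cells, have a fixed level of readout noise, and access $A$ only by loading it into the couplings without amplification. If the digits of $A$ may also be read, every real matrix can be exponentiated in integration time $O(d^{5/4}\ell^4)$, where $\ell$ is logarithmic in $d$, $1/\E$, $\tau\|A\|$ and a known bound on $\max_{0\le t\le\tau}\|e^{-At}\|$. Both algorithms also use a nearly quadratic number of digital operations, and require the couplings to be calibrated to a stated tolerance. They work by tuning the device close to a singular point, where its slow modes measure the error in a guess for a matrix product.
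\end{abstract}

\maketitle

\textit{Introduction.---}The solution of the linear differential equation $dx=-Ax\,dt$ is governed by the matrix exponential $e^{-At}$, whose computation is a basic task of numerical analysis \cite{moler}. The standard digital methods reduce it to a few matrix products. For $A\in\mathbb R^{d\times d}$ a product takes $O(d^3)$ operations in practice, and $d^{9/4+o(1)}$ by a recently announced bound \cite{omega}.

Duffield, Aifer, Crooks, Ahle and Coles \cite{duffield} proposed a physical method, in the framework of thermodynamic linear algebra \cite{tla}. They load $A$ into the couplings of a device with $d$ noisy cells and read $e^{-A\tau}$ from its equilibrium correlation function. Their main result is that the integration time
\begin{equation}\label{eq:old}
T=\frac{2d(d+1)\,e^{2\alpha_{\min}\tau}\kappa}{\|A\|\,\E^2}
\end{equation}
suffices for root-mean-square (RMS) Frobenius error $\E$. Here $\|\cdot\|$ is the operator norm, $\alpha_{\min}$ is the smallest singular value of $A$, and $\kappa=\|A\|/\alpha_{\min}$. They left the complexity for arbitrary matrices open. The factor $d^2/\E^2$ is a true feature of their estimator, as we check in the Supplemental Material.

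Later work has sped up thermodynamic computers by scaling up the forces and the noise together \cite{clock}, and by computing good initial states digitally \cite{moroder}. The first method changes the unit of time, and the second shortens equilibration but not averaging. The tradeoffs of Ref.~\cite{rolandi} take the squared sampling error to be proportional to $1/T$. To our knowledge, the exponents of $d$ and $\E$ in Eq.~\eqref{eq:old} have not been improved. For a different physical model, based on finely divisible material or light, Valiant \cite{valiant} showed how to multiply integer matrices in nearly quadratic time and energy.

In this work we lower both exponents and remove $\kappa$, by reprogramming the device a polylogarithmic number of times. For the matrices that the device of Ref.~\cite{duffield} accepts, and fixed $\tau\|A\|$, the scaling $d^2\kappa\E^{-2}$ becomes $d^{5/4}\E^{-1/2}$, down to exponentially small errors. We prove a matching lower bound for black-box algorithms with noisy readout. Access to the digits of $A$ then makes the dependence on $1/\E$ polylogarithmic and allows arbitrary matrices. The couplings have bounded norm and the state stays at its thermal amplitude.

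Several ingredients are known. Our readout is the Allan variance of frequency metrology \cite{allan}. It is closely related to pre-averaging estimators for diffusions observed in noise \cite{jacod,bibinger}, and the square-root bandwidth law that we use underlies the optimal rate found by Gloter and Jacod \cite{gloter}. Embedding a product in a block matrix is classical \cite{bunch}. Iterative refinement is common in analog linear solvers \cite{legallo}, where the residual is computed digitally. Cancelling a current estimate to gain sensitivity \cite{haah}, and sensing near a critical point \cite{zanardi}, are familiar in quantum metrology. Our last step uses residue arithmetic, as in Ref.~\cite{rns}, and the self-correction of matrix products \cite{blr,gola}. What is new is a way to make a thermal device both form and measure the residual of a matrix product, together with the resulting upper and lower bounds.

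We first describe the algorithms and the hardware they need, and then state the theorems. All proofs are in the Supplemental Material.

\bigskip
\textit{Thermodynamic Matrix Exponentials.---}We use the dynamics of Ref.~\cite{duffield}, in units where the inverse temperature is one. In a \emph{run}, a digital host chooses a duration and uploads a \emph{program} $J\in\mathbb R^{n\times n}$ with $J+J^\T\succeq0$. The $n$ cells evolve by
\begin{equation}\label{eq:sde}
dx=-Jx\,dt+\mathcal N[0,(J+J^\T)dt],\qquad x(0)\sim\mathcal N[0,\I].
\end{equation}
The initial state is drawn afresh for each run. Its law is stationary for every program, so no equilibration is needed. We allow the readout to be noisy: the record of a run is
\begin{equation}\label{eq:record}
dY=x\,dt+\sqrt\nu\,dW,\qquad 0\le\nu\le1,
\end{equation}
where $W$ is an independent Brownian motion. Reference~\cite{duffield} has $\nu=0$. The integration time $T$ is the total duration of all runs.

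Our basic task is to find $G=QQ^\T$, where $Q\in\mathbb R^{2d\times d}$ has small constant norm. Suppose the host has a symmetric guess $H$ with $\|H-G\|\le\delta$. It uploads the $3d\times3d$ program
\begin{equation}\label{eq:program}
J=\begin{pmatrix}\I&Q^\T\\ Q&H+2\delta\I\end{pmatrix}.
\end{equation}
No matrix product is needed to form $J$. Its Schur complement is the shifted residual
\begin{equation}\label{eq:R}
R=H+2\delta\I-G,\qquad \delta\I\preceq R\preceq3\delta\I,
\end{equation}
so $J$ is positive definite but nearly singular.

Let $\bar y_j$ be the average of the last $2d$ readout signals over the interval $[jL,(j+1)L]$. A correlator accumulates
\begin{equation}\label{eq:allan}
\widehat R=\frac1N\sum_{k=0}^{N-1}v_kv_k^\T,\qquad
v_k=\sqrt{\frac3{4L}}\,(\bar y_{2k}-\bar y_{2k+1}).
\end{equation}
We prove that $L=10/\sqrt\delta$ and $N=O(d)$ give $\|\widehat R-R\|\le\delta/2$ with high probability. The update
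\begin{equation}\label{eq:update}
H'=H+2\delta\I-\widehat R
\end{equation}
then halves the error bound, because $H'-G=R-\widehat R$. The durations $2NL$ of successive runs grow geometrically, so error $\delta$ is reached from $H=0$ in total time $O(d/\sqrt\delta)$.

Up to scaling, any product of two $d\times d$ matrices is a block of such a $G$. The exponential is then obtained from a Taylor polynomial by scaling and squaring \cite{moler}.

\bigskip
\textit{Arbitrary Matrices.---}The program~\eqref{eq:program} is symmetric and positive definite even when the matrices being multiplied are not. Hence $A$ need not be symmetric or stable.

High precision comes from rounding. A random $d\times d$ matrix of small centered integers has norm of order $\sqrt d$. If the product of two such matrices is known to within a small multiple of $\sqrt d$ in operator norm, then most of its entries round to the correct integer. This corresponds to $\delta\sim d^{-1/2}$, and so to time $d/\sqrt\delta\sim d^{5/4}$. Random masking and majority voting give all entries of an arbitrary product modulo a small prime. The Chinese remainder theorem then gives exact integer products of any word length.

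\bigskip
\textit{Slow modes as a resource.---}The following informal picture explains the speedup. A sample covariance from $N$ samples has relative error about $\sqrt{d/N}$ in operator norm. Measuring $G$ directly to accuracy $\delta$ thus takes $d/\delta^2$ samples, whereas measuring the residual to constant relative accuracy takes only $O(d)$.

The question is how quickly the device supplies samples of the residual. The program~\eqref{eq:program} has $d$ modes with relaxation rates near one and $2d$ modes with rates of order $\delta$. The slow modes diffuse with a diffusion matrix close to $R$. Their spectral density is of order $\delta/(\delta^2+\omega^2)$, while the fast modes and the readout noise form a background of order one at most. The signal therefore dominates for $|\omega|\lesssim\sqrt\delta$. A useful sample arrives every $\delta^{-1/2}$ time units, long before the slow modes relax.

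\bigskip
\textit{Physical device requirements.---}The hardware consists of the coupled cells, the noise source and the bank of $O(d^2)$ correlators assumed in Ref.~\cite{duffield}, with an averaging filter on each readout. Our algorithms upload only symmetric programs, and they tolerate the following imperfections in addition to readout noise:
\begin{itemize}
\item The drift may be $J+E$ and the noise covariance $2(J+E')dt$. Here $E,E'$ are unknown symmetric matrices that may depend on $J$, with $\|E\|,\|E'\|\le\eta$. We call $\eta$ the \emph{calibration error}.
\item The correlator may add to $\widehat R$ any error of norm at most $\|\widehat R\|/20$.
\item After an unlucky estimate, the next program may fail to be positive definite or may have norm above $2$. Such a run may return anything.
\end{itemize}
The behavior of a run is assumed to depend on other runs only through its own settings. Some calibration is also needed in Ref.~\cite{duffield}, since replacing $A$ by $A+\eta\I$ multiplies the answer by $e^{-\eta\tau}$.

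\bigskip
\textit{Complexity.---}An output $X$ has RMS error $\langle\|X-e^{-A\tau}\|_F^2\rangle^{1/2}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

\begin{theorem}\label{thm:upper}
Let $\|A\|\le1$, $A+A^\T\succeq0$, $\tau\ge1$ and $0<\epsilon=\E/\sqrt d\le1$. A device with $3d$ cells and calibration error $\eta\le c\epsilon/\tau$ computes $e^{-A\tau}$ with RMS error at most $\E$ in integration time
\begin{equation}\label{eq:new}
T\le C\Big(d+\log\frac1\epsilon\Big)\sqrt{\frac\tau\epsilon}.
\end{equation}
For $\epsilon\ge2^{-d}$ this is $O(d^{5/4}\sqrt{\tau/\E})$. The host performs $O(d^2\log^2(2\tau/\epsilon))$ arithmetic operations.
\end{theorem}

The condition $A+A^\T\succeq0$ is also needed for the dynamics of Ref.~\cite{duffield} to exist. The condition $\|A\|\le1$ fixes the unit of time, and $\tau<1$ reduces to $\tau=1$ by replacing $A$ with $\tau A$. For $\|A\|=1$ the time in Eq.~\eqref{eq:old} is at least $4d\tau/\epsilon^2$, because $\kappa e^{2\tau/\kappa}\ge2\tau$. Up to a constant, Eq.~\eqref{eq:new} is therefore at least as good throughout its range.

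Call an algorithm \emph{black-box} if the host never reads $A$. Instead, before each of a bounded number of runs, it chooses a duration and a rule $A\mapsto J(A)$ for loading the input, with
\begin{equation}\label{eq:lip}
\|J(A)-J(A')\|\le\|A-A'\|.
\end{equation}
The choices may be random and may depend on the complete records of earlier runs. Digital computation is unlimited, and programs may be nonsymmetric and of any norm. A run with $J+J^\T\not\succeq0$ may return anything, and all other runs follow Eqs.~\eqref{eq:sde} and \eqref{eq:record} exactly. The algorithms of Ref.~\cite{duffield} and Theorem~\ref{thm:upper} are both black-box.

\begin{theorem}\label{thm:lower}
Let $d\ge C$, $\tau\ge1$, $0<\epsilon=\E/\sqrt d\le c$ and $0<\nu\le1$. Suppose a black-box algorithm uses $n$ cells and integration time at most $T$, and has RMS error at most $\E$ for every symmetric positive definite $A$ with $\|A\|\le1$ and $\kappa\le3$. Then
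\begin{equation}
T\ge c\,\frac{d^2}{n}\sqrt{\frac{\nu\tau}{\epsilon}}.
\end{equation}
\end{theorem}

Thus, for $3d\le n=O(d)$, fixed $\nu>0$, large $d$ and $2^{-d}\le\epsilon\le c$, the black-box complexity is $\Theta(d^{5/4}\sqrt{\tau/\E})$. Residue arithmetic is not black-box, and it escapes the polynomial dependence on $\tau$ and $1/\E$.

\begin{theorem}\label{thm:digits}
Let $A$ be any real $d\times d$ matrix whose entries the host can read, and let $\tau,\E>0$. Let $K\ge\max_{0\le t\le\tau}\|e^{-At}\|$ be known, and set
\[
\ell=\log_2\!\big[2dK(1+\tau\|A\|_F)(1+1/\E)\big].
\]
A device with $3d$ cells and calibration error $\eta\le c/(\sqrt d\,\ell^2)$ computes $e^{-A\tau}$ with RMS error at most $\E$ in integration time
\begin{equation}
T\le C\,d^{5/4}\ell^4.
\end{equation}
The host performs $O(d^2\ell^{C})$ operations on numbers of $O(\ell)$ bits.
\end{theorem}

One may take $K=1$ when $A+A^\T\succeq0$, and $K=e^{a\tau}$ for any known $a\ge\|A\|$.

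\bigskip
\textit{Discussion.---}With a reprogrammable and sufficiently well calibrated device, the integration time for a matrix exponential need not be quadratic in the dimension or polynomial in the inverse error. Slow relaxation, which appears as a cost in Eq.~\eqref{eq:old}, is what makes the faster measurement possible.

As in Ref.~\cite{duffield}, $T$ counts only the time for which the device evolves. If uploads, downloads and host operations are charged serially, they add $d^2$ times logarithmic factors, which is nearly the size of the input. In that accounting the gains are in the error, the condition number and the class of matrices. We claim no advantage over digital hardware with $d^2$ parallel multipliers. Our constants are large and have not been optimized, and we report no simulations, so the results are asymptotic. Theorem~\ref{thm:lower} does not apply to hosts that read $A$, and whether they can improve on the exponent $5/4$ with noisy readout and nearly quadratic digital work remains open.

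\begin{thebibliography}{99}
\bibitem{moler} C. Moler and C. Van Loan, Nineteen dubious ways to compute the exponential of a matrix, twenty-five years later, SIAM Rev. \textbf{45}, 3 (2003).
\bibitem{omega} OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math (2026).
\bibitem{duffield} S. Duffield, M. Aifer, G. Crooks, T. Ahle and P. J. Coles, Thermodynamic matrix exponentials and thermodynamic parallelism, arXiv:2311.12759.
\bibitem{tla} M. Aifer \emph{et al.}, Thermodynamic linear algebra, arXiv:2308.05660.
\bibitem{clock} P. Basak, S. Whitelam and J. Bechhoefer, Adding noise and scaling forces to speed up the Langevin clock, arXiv:2603.03620; see also arXiv:2410.12211.
\bibitem{moroder} M. Moroder, F. C. Binder and J. Goold, Digitally optimized initializations for fast thermodynamic computing, arXiv:2603.24183.
\bibitem{rolandi} A. Rolandi \emph{et al.}, Energy-time-accuracy tradeoffs in thermodynamic computing, arXiv:2601.04358.
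\bibitem{valiant} G. Valiant, Matrix multiplication in quadratic time and energy? Towards a fine-grained energy-centric Church-Turing thesis, arXiv:2311.16342.
\bibitem{allan} D. W. Allan, Statistics of atomic frequency standards, Proc. IEEE \textbf{54}, 221 (1966).
\bibitem{jacod} J. Jacod, Y. Li, P. Mykland, M. Podolskij and M. Vetter, Microstructure noise in the continuous case: the pre-averaging approach, Stochastic Process. Appl. \textbf{119}, 2249 (2009).
\bibitem{bibinger} M. Bibinger, N. Hautsch, P. Malec and M. Rei{\ss}, Estimating the quadratic covariation matrix from noisy observations, arXiv:1303.6146.
\bibitem{gloter} A. Gloter and J. Jacod, Diffusions with measurement errors I, ESAIM Probab. Stat. \textbf{5}, 225 (2001).
\bibitem{bunch} J. R. Bunch and J. E. Hopcroft, Triangular factorization and inversion by fast matrix multiplication, Math. Comp. \textbf{28}, 231 (1974).
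\bibitem{legallo} M. Le Gallo \emph{et al.}, Mixed-precision in-memory computing, Nat. Electron. \textbf{1}, 246 (2018).
\bibitem{haah} J. Haah, R. Kothari, R. O'Donnell and E. Tang, Query-optimal estimation of unitary channels in diamond distance, FOCS (2023).
\bibitem{zanardi} P. Zanardi, M. G. A. Paris and L. Campos Venuti, Quantum criticality as a resource for quantum estimation, Phys. Rev. A \textbf{78}, 042105 (2008).
\bibitem{rns} C. Demirkiran \emph{et al.}, A blueprint for precise and fault-tolerant analog neural networks, arXiv:2309.10759.
\bibitem{blr} M. Blum, M. Luby and R. Rubinfeld, Self-testing/correcting with applications to numerical problems, J. Comput. Syst. Sci. \textbf{47}, 549 (1993).
\bibitem{gola} A. Gola, I. Shinkar and H. Singh, Matrix multiplication reductions, arXiv:2404.08085.
\bibitem{laurent} B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. \textbf{28}, 1302 (2000).
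\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018), Chap.~4.
\bibitem{liptser} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I} (Springer, 2001), Chaps.~7 and 10.
\bibitem{weissman} T. Weissman, The relationship between causal and noncausal mismatched estimation in continuous-time AWGN channels, IEEE Trans. Inf. Theory \textbf{56}, 4256 (2010).
\end{thebibliography}

\newpage
\begin{center}
\Large Supplemental Material for\\ ``Thermodynamic Matrix Exponentials in Subquadratic Integration Time''
\end{center}

\section{Overview}

The sections below treat:
\begin{itemize}
\item Thermodynamic Matrix Product Algorithm
\item Convergence of the Matrix Exponential (Theorem~\ref{thm:upper})
\item Lower Bound for Black-Box Algorithms (Theorem~\ref{thm:lower})
\item Exact Products and Arbitrary Matrices (Theorem~\ref{thm:digits})
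\item Comparison with Direct Time Averaging
\end{itemize}
We use three standard facts.
\begin{itemize}
\item[(F1)] If $z\in\mathbb R^N$ is a centered Gaussian vector with covariance $\preceq\sigma^2\I$, then $\big||z|^2-\langle|z|^2\rangle\big|\le2\sigma^2(\sqrt{Nt}+t)$ with probability at least $1-2e^{-t}$ \cite[Lemma~1]{laurent}.
\item[(F2)] There is a set of at most $9^m$ unit vectors in $\mathbb R^m$ such that every symmetric $X$ satisfies $\|X\|\le2\max_u|u^\T Xu|$, with the maximum taken over this set \cite{vershynin}.
\item[(F3)] There is an absolute constant $C_0\ge1$ such that a $d\times d$ matrix with independent centered entries in $[-1,1]$ has norm at most $C_0\sqrt d$ with probability at least $0.99$. The same holds for a symmetric matrix with such entries on and above the diagonal \cite{vershynin}.
\end{itemize}

\section{Thermodynamic Matrix Product Algorithm}

In this section we show that one run halves the error of a guess. Fix $q=10^{-6}$.

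\begin{lemma}\label{lem:step}
Let $Q\in\mathbb R^{2d\times d}$ satisfy $\|Q\|\le q$, let $G=QQ^\T$, and let $H$ be symmetric with $\|H-G\|\le\delta$, where $0<\delta\le q^2$. Suppose $\eta\le\delta/100$ and $0<\zeta<1$. Run the program~\eqref{eq:program} with $L=10/\sqrt\delta$ and $N=\lceil C(d+\log(1/\zeta))\rceil$. With probability at least $1-\zeta$, the update~\eqref{eq:update} satisfies $\|H'-G\|\le\delta/2$.
\end{lemma}

\begin{proof}
\emph{The program.} Let $\iota:\mathbb R^{2d}\to\mathbb R^{3d}$ be the inclusion of the last $2d$ coordinates. Then
\[
J=J_0+\iota R\iota^\T,\qquad J_0=\begin{pmatrix}\I\\Q\end{pmatrix}\begin{pmatrix}\I&Q^\T\end{pmatrix}.
\]
The nonzero eigenvalues of $J_0$ are those of $\I+Q^\T Q$, so they lie in $[1,1+q^2]$. In particular $\|J\|\le2$. The quadratic form of $J$ at $(a,b)$ is at least $|a+Q^\T b|^2+\delta|b|^2$, and $|a|^2+|b|^2\le2|a+Q^\T b|^2+2|b|^2$. Hence $J\succeq\delta\I/2$, and both $J+E$ and $J+E'$ are positive definite. Write the actual drift as
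\[
\tilde J=J+E=J_0+\Delta,\qquad \|\Delta\|\le4\delta,\qquad \|\iota^\T\Delta\iota-R\|\le\eta.
\]

\emph{Covariance of the filtered signal.} Let $\Psi_k$ be the tent function of height one on $[2kL,(2k+2)L]$. Then $v_k=\sqrt{3/(4L)}\int\Psi_k'\,\iota^\T dY$. For a unit vector $(a_k)\in\mathbb R^N$, put $g=\sum_ka_k\Psi_k$ and $v=\sum_ka_kv_k$. The tents do not overlap, so
\[
\|g\|_2^2=2L/3,\qquad\|g'\|_2^2=2/L.
\]
Let $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$. By Plancherel's theorem, $w_g=3|\hat g|^2/(4\pi L)$ is a probability density with $\int\omega^2w_g\,d\omega=3/L^2$. For symmetric $M\succeq0$ and $\omega\ne0$ define
\[
F_\omega(M)=\omega^2M(M^2+\omega^2)^{-1}=\operatorname{Re}\,\omega^2(M+i\omega)^{-1},
\]
where $\operatorname{Re}$ denotes the Hermitian part. We claim that
\begin{equation}\label{eq:cov}
\Big\|\langle vv^\T\rangle-\int w_g(\omega)\,\iota^\T F_\omega(\tilde J)\,\iota\,d\omega\Big\|\le\frac3{2L^2}+2\eta.
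\end{equation}

If $E'=E$, then $x$ is stationary with correlation function $e^{-\tilde J|t-s|}$ and spectral density $2\tilde J(\tilde J^2+\omega^2)^{-1}$. Its contribution to $\langle vv^\T\rangle$ is exactly the integral in Eq.~\eqref{eq:cov}. The readout noise adds $\frac3{4L}\nu\|g'\|_2^2\,\I=\frac{3\nu}{2L^2}\I$.

For general $E'$, take a unit vector $u\in\mathbb R^{3d}$ and let $f(s)=\int_s^\infty g'(t)e^{-\tilde J(t-s)}u\,dt$ for $s\in\mathbb R$. Solving the Langevin equation gives
\[
\operatorname{Var}\int g'(t)\,u^\T x(t)\,dt=|f(0)|^2+2\int_0^\infty f(s)^\T(J+E')f(s)\,ds.
\]
Since $\hat f=i\omega\hat g\,(\tilde J-i\omega)^{-1}u$, we have $\|f\|_2\le\|g\|_2$. Replacing $E'$ by $E$ therefore changes this variance by at most $4\eta\|g\|_2^2$. Multiplication by $3/(4L)$ gives $2\eta$, which proves Eq.~\eqref{eq:cov}.

\emph{Variance.} The matrices $U=i\omega(\tilde J+i\omega)^{-1}$ and $U_0=i\omega(J_0+i\omega)^{-1}$ have norm at most one. The resolvent identity gives
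\begin{equation}\label{eq:resolvent}
F_\omega(\tilde J)=F_\omega(J_0)+\operatorname{Re}(U_0\Delta U).
\end{equation}
Every eigenvalue of $J_0$ is zero or at least one, so $\|F_\omega(J_0)\|\le\omega^2$. Equations~\eqref{eq:cov} and \eqref{eq:resolvent} now yield
\begin{equation}\label{eq:proxy}
\|\langle vv^\T\rangle\|\le\frac9{2L^2}+4\delta+2\eta\le5\delta.
\end{equation}
This holds for every unit vector $(a_k)$. Hence, for each unit $u\in\mathbb R^{2d}$, the Gaussian vector $(u^\T v_k)_k$ has covariance $\preceq5\delta\I$. Apply (F1) with $t=2d\log9+\log(2/\zeta)$ to each vector in (F2). With probability at least $1-\zeta$,
\begin{equation}\label{eq:fluct}
\|\widehat R-\langle\widehat R\rangle\|\le20\delta\big(\sqrt{t/N}+t/N\big)\le0.12\,\delta,
\end{equation}
provided the constant in $N$ is large enough.

\emph{Bias.} Now take $g=\Psi_k$. Since $|\hat g|\le L$, we have $w_g\le L/4$. The identity $U-U_0=-(\tilde J+i\omega)^{-1}\Delta U_0$ shows that $\|U-U_0\|\le\min(2,4\delta/|\omega|)$. Splitting the integral at $|\omega|=\omega_0=2\sqrt{\delta/L}$ gives
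\begin{equation}\label{eq:UU}
\int w_g\|U-U_0\|\,d\omega\le\omega_0L+\frac{4\delta}{\omega_0}=4\sqrt{\delta L}.
\end{equation}
Next, $\I-U_0=J_0(J_0+i\omega)^{-1}$, and $\lambda^2/(\lambda^2+\omega^2)\le\lambda$ on the spectrum of $J_0$. Thus
\[
\|(\I-U_0)\iota\|^2=\|\iota^\T(\I-U_0)\|^2\le\|\iota^\T J_0\iota\|=\|G\|\le q^2.
\]
From the decomposition
\[
U_0\Delta U-\Delta=U_0\Delta(U-U_0)+U_0\Delta(U_0-\I)+(U_0-\I)\Delta
\]
we obtain $\|\iota^\T U_0\Delta U\iota-R\|\le4\delta(\|U-U_0\|+2q)+\eta$. Together with Eqs.~\eqref{eq:cov}, \eqref{eq:resolvent} and \eqref{eq:UU}, and with $\delta L=10\sqrt\delta\le10^{-5}$, this gives
\begin{equation}\label{eq:bias}
\|\langle\widehat R\rangle-R\|\le\frac9{2L^2}+3\eta+4\delta\big(4\sqrt{\delta L}+2q\big)\le(0.045+0.03+0.051)\,\delta\le0.13\,\delta.
\end{equation}

\emph{Conclusion.} On the event~\eqref{eq:fluct}, we have $\|\widehat R-R\|\le\delta/4$ and so $\|\widehat R\|\le3.25\,\delta$. The correlator adds an error of at most $0.17\,\delta$, which does not grow when the host symmetrizes the result. Therefore $\|H'-G\|\le0.42\,\delta$. The remaining $0.08\,\delta$ allows the host to round entries to $O(\log(d/\delta))$ bits.
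\end{proof}

\begin{lemma}\label{lem:product}
Let $P,P'\in\mathbb R^{d\times d}$ have norm at most one, let $0<\rho\le1$ and $0<\zeta<1$, and suppose $\eta\le c\rho$. With probability at least $1-\zeta$, the device finds $PP'$ to within $\rho$ in operator norm. It uses $O(\log(2/\rho))$ runs, $O(d^2)$ host operations per run, and integration time $O\big((d+\log(1/\zeta))/\sqrt\rho\big)$.
\end{lemma}

\begin{proof}
Take $Q=\frac q{\sqrt2}\begin{pmatrix}P\\P'^\T\end{pmatrix}$. Then $\|Q\|\le q$, and the upper right block of $G$ is $q^2PP'/2$. Start from $H=0$ and $\delta=q^2$, and apply Lemma~\ref{lem:step} repeatedly until $\delta\le q^2\rho/2$.

Number the runs backwards by $i=0,1,\dots$. Run $i$ has $\delta>2^iq^2\rho/2$, so $\eta\le q^2\rho/200$ suffices. Allow it failure probability $2^{-i-1}\zeta$. These probabilities sum to at most $\zeta$, and the total time is at most
\[
C\sum_{i\ge0}\frac{d+\log(1/\zeta)+i}{\sqrt{2^i\rho}}=O\Big(\frac{d+\log(1/\zeta)}{\sqrt\rho}\Big).\qedhere
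\]
\end{proof}

\section{Convergence of the Matrix Exponential}

We next follow the errors through scaling and squaring. The tolerances are graded geometrically so that the total time acquires no logarithmic factor.

Let $K\ge\max_{0\le t\le\tau}\|e^{-At}\|$ and $0<\epsilon\le1$. Choose an integer $s\ge0$ with $m=2^s\ge\tau\|A\|$, and put
\[
Z=-\frac{A\tau}m,\qquad\rho=\frac\epsilon{64mK^3},\qquad k=\lceil\log_2(1/\rho)\rceil.
\]
Square brackets denote an approximate product. Starting from $\widehat S_k=0$, compute
\begin{equation}\label{eq:scheme}
\widehat S_{j-1}=\I+\frac1j[Z\widehat S_j]\quad(j=k,\dots,1),\qquad
X_0=\widehat S_0,\qquad X_j=[X_{j-1}^2]\quad(j=1,\dots,s).
\end{equation}

\begin{lemma}\label{lem:scheme}
Suppose that $[Z\widehat S_j]$ has error at most $\min(1,2^j\rho)$ and $[X_{j-1}^2]$ has error at most $(3/2)^j\rho$, in operator norm. Then $\|X_s-e^{-A\tau}\|\le\epsilon/2$. The factors of each product have norm at most $6K$ whenever all earlier products meet these tolerances.
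\end{lemma}

\begin{proof}
The matrices $S_j=\sum_{i\ge0}\frac{j!}{(i+j)!}Z^i$ satisfy $S_{j-1}=\I+ZS_j/j$, $S_0=e^Z$ and $\|S_j\|\le3$. The errors $e_j=\|\widehat S_j-S_j\|$ therefore obey $e_k\le3$ and $e_{j-1}\le(e_j+\min(1,2^j\rho))/j$. It follows that $e_j\le3$ and $\|\widehat S_j\|\le6$ for $j\ge1$. Using $1\le2^k\rho$ and $2^k/k!\le2$, we also get
\[
e_0\le\frac3{k!}+\rho\sum_{j\ge1}\frac{2^j}{j!}\le13\rho.
\]

For the squarings, use the norm $|x|_*=\sup_{t\ge0}K^{-t/\tau}|e^{-At}x|$. Since $\|e^{-At}\|\le K^{1+t/\tau}$, we have $|x|\le|x|_*\le K|x|$. The induced operator norm is thus within a factor $K$ of the usual one, and it satisfies $\|e^{-At}\|_*\le K^{t/\tau}$. Put $f_j=K^{-2^j/m}\|X_j-e^{2^jZ}\|_*$. Then $f_0\le13K\rho$ and
\[
1+f_j\le(1+f_{j-1})^2+K(3/2)^j\rho\le(1+f_{j-1})^2\big(1+K(3/2)^j\rho\big).
\]
Taking logarithms and iterating gives, for $j\le s$,
\[
\log(1+f_j)\le2^jK\rho\Big(13+\sum_{i\ge1}(3/4)^i\Big)\le\frac\epsilon{4K^2}.
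\]
Hence $f_j\le\epsilon/(2K^2)$ and $\|X_j-e^{2^jZ}\|\le K^2f_j\le\epsilon/2$. In particular $\|X_j\|\le K+1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $A+A^\T\succeq0$, we may take $K=1$. Choose $\tau\le m<2\tau$, so that $\rho\ge\epsilon/(128\tau)$. Evaluate each product in Eq.~\eqref{eq:scheme} by Lemma~\ref{lem:product}, after dividing both factors by $6$ and the tolerance by $36$. All tolerances are then at least $\rho/36$, so $\eta\le c\epsilon/\tau$ suffices.

Let $\zeta=\epsilon^2/8$. In each of the two sequences, allow the product with index $j$ failure probability $2^{-j-1}\zeta$. Its tolerance is at least $c(3/2)^j\rho$, so the total time is at most
\[
C\sum_{j\ge1}\frac{d+\log(1/\zeta)+j}{\sqrt{(3/2)^j\rho}}=O\Big(\big(d+\log(1/\epsilon)\big)\sqrt{\tau/\epsilon}\Big).
\]
With probability at least $1-\zeta$, Lemma~\ref{lem:scheme} gives $\|X_s-e^{-A\tau}\|_F\le\epsilon\sqrt d/2$.

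The host outputs the projection of $X_s$ onto the Frobenius ball of radius $\sqrt d$. This ball contains $e^{-A\tau}$, so the projection does not increase the error, and it keeps the error below $2\sqrt d$ even after a failure. The mean squared error is at most $d\epsilon^2/4+4d\zeta\le\E^2$.

There are $O(\log(2\tau/\epsilon))$ products, each with $O(\log(2\tau/\epsilon))$ runs, which gives the bound on host operations. Finally, $A$ enters a program directly only through the block $qZ/(6\sqrt2)$ and its transpose. So Eq.~\eqref{eq:lip} holds and the algorithm is black-box.
\end{proof}

\section{Lower Bound for Black-Box Algorithms}

We first show that a noisy record distinguishes two programs at distance of order $\delta$ at a rate of at most order $\sqrt\delta$ per cell.

\begin{lemma}\label{lem:kl}
Let $0<\nu\le1$ and $0<\delta\le1/2$. Let $J,\bar J\in\mathbb R^{n\times n}$ satisfy $J+J^\T\succeq0$, $\bar J+\bar J^\T\succeq2\delta\I$ and $\|\bar J-J\|\le2\delta$. The laws $\mathbb P,\bar{\mathbb P}$ of their records over a run of duration $t$ have relative entropy
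\[
\mathrm{KL}(\mathbb P\,\|\,\bar{\mathbb P})\le4nt\sqrt{\delta/\nu}.
\]
\end{lemma}

\begin{proof}
Passing to the record $Y(\nu\,\cdot)/\nu$ replaces $(J,\bar J,\delta,t,\nu)$ by $(\nu J,\nu\bar J,\nu\delta,t/\nu,1)$. We may therefore assume $\nu=1$.

By the Kalman--Bucy theorem \cite{liptser}, the conditional mean $\hat x$ and covariance $\Pi$ of the state, given the record so far, satisfy
\[
d\hat x=-J\hat x\,dt+\Pi\,dB,\qquad
\dot\Pi=-J\Pi-\Pi J^\T+J+J^\T-\Pi^2,
\]
with $\hat x(0)=0$ and $\Pi(0)=\I$. Here $dB=dY-\hat x\,dt$ defines a Brownian motion under $\mathbb P$. Since the state has covariance $\I$, we have $0\preceq\Pi\preceq\I$ and $\langle|\hat x|^2\rangle\le n$. Let $\bar x,\bar\Pi$ be the filter for $\bar J$, applied to the same record, and let $z=\hat x-\bar x$. Girsanov's theorem gives \cite{liptser,weissman}
\begin{equation}\label{eq:girsanov}
\mathrm{KL}(\mathbb P\,\|\,\bar{\mathbb P})=\frac12\int_0^t\langle|z(t')|^2\rangle\,dt',
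\end{equation}
with the average taken under $\mathbb P$. Put $\mu=\sqrt{2\delta}\le1$ and $\Delta=\bar J-J$, so that $\|\Delta\|\le\mu^2$.

\emph{The second filter contracts at rate $\mu$.} The number $r=\sqrt{\delta^2+2\delta}-\delta$ lies in $(0,1)$ and solves $r^2=2\delta(1-r)$. With $\Gamma=\bar\Pi-r\I$ and $M=\bar J+r\I+\Gamma/2$, the Riccati equation reads
\[
\dot\Gamma=-M\Gamma-\Gamma M^\T+\big[(1-r)(\bar J+\bar J^\T)-r^2\I\big].
\]
The bracket and $\Gamma(0)$ are positive semidefinite, so variation of constants gives $\Gamma\succeq0$ at all times. The symmetric part of $\bar J+\bar\Pi$ is therefore at least $(\delta+r)\I\succeq\mu\I$.

\emph{The covariances are close.} The difference $\Xi=\Pi-\bar\Pi$ starts at zero and satisfies
\[
\dot\Xi=-(J+\Pi)\Xi-\Xi(\bar J+\bar\Pi)^\T-\Delta(\I-\bar\Pi)-(\I-\Pi)\Delta^\T.
\]
The evolution generated by $-(J+\Pi)$ does not increase norms, and the one generated by $-(\bar J+\bar\Pi)$ contracts at rate $\mu$. The last two terms have total norm at most $2\mu^2$. Hence $\|\Xi\|\le2\mu$.

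\emph{The means are close.} Subtracting the two filters gives
\[
dz=-(\bar J+\bar\Pi)z\,dt+\Delta\hat x\,dt+\Xi\,dB,\qquad z(0)=0.
\]
By It\^o's formula and the inequality $2\mu^2|z||\hat x|\le\mu|z|^2+\mu^3|\hat x|^2$,
\[
\frac d{dt}\langle|z|^2\rangle\le-2\mu\langle|z|^2\rangle+2\mu^2\langle|z||\hat x|\rangle+\|\Xi\|_F^2\le-\mu\langle|z|^2\rangle+5\mu^2n.
\]
Thus $\langle|z|^2\rangle\le5\mu n$, and Eq.~\eqref{eq:girsanov} is at most $\frac52\mu nt\le4nt\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{A family of inputs.} Consider symmetric matrices with zero diagonal and off-diagonal entries $\pm1$. They have $D=d(d-1)/2$ free entries. By (F3), at least half of them have norm at most $C_0\sqrt d$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of all of them. Greedy selection, followed by division by $C_0\sqrt d$, gives at least $\frac12e^{D/8}$ symmetric matrices $V_\theta$ with
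\[
\|V_\theta\|\le1,\qquad\|V_\theta-V_{\theta'}\|_F\ge\frac{\sqrt d}{2C_0}\quad(\theta\ne\theta').
\]
Put $\epsilon_1=24C_0\epsilon$, which is at most $1/4$ when $\epsilon\le c$, and define
\[
A_\theta=\tau^{-1}\big(\tfrac12\I+\epsilon_1V_\theta\big),\qquad\delta=2\epsilon_1/\tau\le1/2.
\]
The spectrum of $\tau A_\theta$ lies in $[1/4,3/4]$, so these inputs meet the conditions of the theorem. Any two of them differ by at most $\delta$ in operator norm.

For symmetric $X,X'$ with orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda'_j,u'_j)$, any function $f$ satisfies
\[
\|f(X)-f(X')\|_F^2=\sum_{ij}\big(f(\lambda_i)-f(\lambda_j')\big)^2(u_i^\T u_j')^2.
\]
Comparing $f(\lambda)=e^{-\lambda}$ with $f(\lambda)=\lambda$ on $[0,1]$ gives, for $\theta\ne\theta'$,
\[
\|e^{-A_\theta\tau}-e^{-A_{\theta'}\tau}\|_F\ge\frac{\epsilon_1\sqrt d}{2eC_0}>4\E.
\]
By Markov's inequality, the output is within $2\E$ of the correct exponential with probability at least $3/4$, and in that case it determines $\theta$. For uniformly random $\theta$, Fano's inequality bounds the mutual information $\mathcal I$ between $\theta$ and the transcript of the algorithm:
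\begin{equation}\label{eq:fano}
\mathcal I\ge\tfrac34\big(D/8-\log2\big)-\log2\ge cd^2\qquad(d\ge C).
\end{equation}

\emph{A reference experiment.} For each loading rule $J(\cdot)$, let $\theta_*$ be the first index for which $J(A_{\theta_*})$ has positive semidefinite symmetric part, and put $\bar J=J(A_{\theta_*})+\delta\I$. If there is no such index, put $\bar J=\delta\I$. Let $\bar{\mathbb P}$ be the law of the transcript when every run uses $\bar J$. This law does not depend on $\theta$.

Let $\mathbb P_\theta$ be the law of the transcript on input $A_\theta$. A run whose program is not allowed may return anything, so we let it return a record generated by $\bar J$. Such a run contributes no relative entropy. For every other run, Eq.~\eqref{eq:lip} gives $\|\bar J-J(A_\theta)\|\le2\delta$, and Lemma~\ref{lem:kl} applies conditionally on the past. By the chain rule,
\[
\mathcal I\le\max_\theta\mathrm{KL}(\mathbb P_\theta\,\|\,\bar{\mathbb P})\le4nT\sqrt{\delta/\nu}.
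\]
Since $\delta=48C_0\epsilon/\tau$, comparison with Eq.~\eqref{eq:fano} proves the theorem.
\end{proof}

\section{Exact Products and Arbitrary Matrices}

We now round the output of Lemma~\ref{lem:product} and correct the remaining errors. The correction step follows Refs.~\cite{blr,gola}.

\begin{lemma}\label{lem:exact}
Let $b\ge\log_2(2d)$ and $\eta\le c/(\sqrt d\,b^2)$. Let $P,P'$ be $d\times d$ integer matrices with entries of absolute value at most $2^b$. With probability at least $1-2^{-b}$, the device finds $PP'$ exactly, using integration time $O(d^{5/4}b^3)$ and $O(d^2b^C)$ host operations.
\end{lemma}

\begin{proof}
\emph{Random inputs.} Fix an odd prime $p$, and represent residues by integers of absolute value less than $p/2$. Let $U,U'$ be independent uniformly random matrices of residues. By (F3), both have norm at most $C_0p\sqrt d$ with probability at least $0.98$. Divide them by this number and apply Lemma~\ref{lem:product} with
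\[
\rho=\frac1{20C_0^2p^2\sqrt d},\qquad\zeta=0.01.
\]
This takes time $O(p\,d^{5/4})$. With probability at least $0.97$ it gives $UU'$ to within $\sqrt d/20$ in operator norm, and hence with squared Frobenius error at most $d^2/400$. In that case at most $d^2/100$ entries have error $1/2$ or more, and all the others round to the correct integer.

Before uploading, shift the rows of $U$ and the columns of $U'$ cyclically by independent uniform amounts, and undo the shifts in the output. The uploaded pair is uniform and independent of the shifts. A given entry of $UU'$ therefore lands at a uniformly random position, independent of the pattern of errors. So each fixed entry is wrong with probability at most $0.04$.

\emph{Arbitrary inputs modulo $p$.} Draw $U,U'$ as above and use
\[
PP'\equiv(P+U)(P'+U')-U(P'+U')-(P+U)U'+UU'\pmod p.
\]
After reduction modulo $p$, the two factors of each term are independent and uniform. Four calls to the previous procedure thus give each fixed entry of $PP'\bmod p$ with probability at least $0.84$. Repeat this $r$ times independently and take the most frequent value of each entry. By Hoeffding's inequality, all entries are correct except with probability $d^2e^{-cr}$.

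\emph{Reconstruction.} The entries of $PP'$ have absolute value at most $d4^b$. Chebyshev's bound $\sum_{p\le y}\log p\ge cy$ for $y\ge2$ shows that the odd primes up to $Cb$ have product greater than $2d4^b$. The residues modulo these primes determine $PP'$.

Taking $r$ to be a large enough multiple of $b$ makes the total failure probability at most $2^{-b}$. There are $O(b)$ primes and $O(b)$ calls for each, and each call takes time $O(b\,d^{5/4})$. Every call has $\rho\ge c/(\sqrt d\,b^2)$, which gives the condition on $\eta$. Masking, shifting, rounding, voting and reconstruction take a number of operations per entry that is polynomial in $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:digits}]
Use the scheme~\eqref{eq:scheme} with $\epsilon=\min(1,\E/\sqrt d)$ and with $m$ the least power of two that is at least $\max(1,\tau\|A\|_F)$. Then $\log(1/\rho)$, $k$ and $s$ are all $O(\ell)$.

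For each product, round the entries of both factors to multiples of $2^{-b_0}$, where $b_0=\lceil\log_2(13Kd/\rho)\rceil$. For factors of norm at most $6K$, this changes the product by at most $13Kd\,2^{-b_0}\le\rho$. Multiply the rounded matrices exactly by Lemma~\ref{lem:exact}, with $b$ a large enough multiple of $\ell$. The host clips any number that exceeds the $O(\ell)$ bits allotted to it, which can happen only after a failure.

The $O(\ell)$ products take total time $O(d^{5/4}\ell^4)$. They are all correct except with probability $O(\ell)2^{-b}\le\epsilon^2/(8K^2)$. When they are, Lemma~\ref{lem:scheme} gives $\|X_s-e^{-A\tau}\|_F\le\epsilon\sqrt d/2$. The host outputs the projection of $X_s$ onto the Frobenius ball of radius $K\sqrt d$, which contains $e^{-A\tau}$. The mean squared error is at most
\[
\frac{d\epsilon^2}4+4K^2d\cdot\frac{\epsilon^2}{8K^2}\le\frac34\,\E^2,
\]
which leaves room to round the output to $O(\ell)$ bits.
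\end{proof}

\section{Comparison with Direct Time Averaging}

Finally, we check that no sharper analysis of the estimator of Ref.~\cite{duffield} could give our scaling. That estimator uses one run with $J=A$ and $\nu=0$, and outputs $\overline C=T^{-1}\int_0^Tx(t+\tau)x(t)^\T dt$. For symmetric $A$ with $0\prec A\preceq\I$, Isserlis's theorem gives
\[
\big\langle\|\overline C-e^{-A\tau}\|_F^2\big\rangle=\frac1{T^2}\int_0^T\!\!\int_0^T\Big[\big(\operatorname{tr}e^{-A|t-t'|}\big)^2+\operatorname{tr}e^{-A(|t-t'+\tau|+|t-t'-\tau|)}\Big]dt\,dt'.
\]
The second term is positive, and the first is at least $d^2e^{-2|t-t'|}$. For $T\ge1$ the mean squared error is therefore at least $d^2/(2T)$. Direct averaging thus needs $T\ge d^2/(2\E^2)$ on every such matrix, even with perfect readout.

\end{document}
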